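# On the Optimal Hölder Exponents of Smooth Multiset and Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Sum-based networks with smooth activations can separate all multisets of bounded size, and all graphs distinguished by the Weisfeiler-Lehman test. Davidson and Dym showed that this separation is weak: the lower-Hölder exponent is at least $n$ for multisets of size $n$, and at least $2^{K+1}$ for message passing networks of depth $K$. They left upper bounds open.

We prove upper bounds at every width, together with stronger lower bounds, for a class of activations that includes sigmoid, tanh, softplus, SiLU and GELU. The optimal exponent is exactly $n$ for multisets. It is exactly $\Delta(\Delta-1)^{K-1}$ for node embeddings in graphs of maximum degree $\Delta$. For embeddings of graphs with at most $n$ nodes it is $(1+\frac{n}{K+1})^{\Theta(K+1)}$, uniformly in $n$ and $K$. At width $2nd+1$, where $d$ is the feature dimension, the guarantees no longer need an expectation: almost every network satisfies them on all input pairs at once.

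## 1 Introduction

Many neural networks for multisets and graphs obtain permutation invariance by summation. With analytic activations, summation need not lose information: $2nd+1$ generic neurons embed multisets of at most $n$ points of $\mathbb R^d$ injectively (Amir et al., 2023). Message Passing Neural Networks (MPNNs) built from injective components match the Weisfeiler-Lehman (WL) test (Xu et al., 2019; Morris et al., 2019).

Injectivity does not say how far apart the outputs are. To measure this, Davidson & Dym (2025) introduced *lower-Hölder stability in expectation*. A model has exponent $\alpha$ if inputs at distance $\epsilon$ have outputs whose average distance is at least a constant times $\epsilon^\alpha$. They proved that sort-based models have exponent $1$, while smooth sum-based models have $\alpha\ge n$ on multisets and $\alpha\ge2^{K+1}$ on graphs.

Two questions remain about the smooth models. The first, which they pose explicitly, is to bound the exponents from above. The second is the effect of depth on graphs of a given size. Their bound $2^{K+1}$ uses trees with $n>2\cdot4^K$ nodes, and at that size edgeless graphs already give the larger bound $\alpha\ge n$. We address both questions.

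**Main results: multisets.** The exponent of smooth summation is exactly $n$, even for a single neuron. With $2nd+1$ neurons, almost every parameter choice attains this exponent on the whole domain. Thus the injective embedding of Amir et al. has the best Hölder exponent that smooth summation allows, at no extra width.

**Main results: MPNNs.** Smooth MPNNs are lower-Hölder in expectation at every width. This contrasts with ReLU, for which Davidson and Dym give a counterexample of width one. We find the exact exponent for node embeddings. For graph embeddings we determine its logarithm up to absolute constants. At the sizes $n\asymp4^K$ of the earlier examples, the exponent is $2^{\Theta(K^2)}$. For $K\ge n$ it saturates at $2^{\Theta(n)}$.

| Smooth embedding of | Davidson & Dym | This paper |
|---|---|---|
| multisets of size $\le n$ | $\alpha\ge n$ | $\alpha=n$ |
| nodes, maximum degree $\le\Delta$ | not treated | $\alpha=\Delta(\Delta-1)^{K-1}$ |
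| graphs with $\le n$ nodes | $\alpha\ge2^{K+1}$ for $n\gtrsim4^K$ | $\alpha=(1+\frac n{K+1})^{\Theta(K+1)}$ for all $n\ge2$ |

**Notation.** We write $|\cdot|$ for the Euclidean norm; other norms change only constants. Graphs are finite, simple and undirected, and $\mathcal N_v$ is the neighborhood of $v$.

## 2 General framework

### 2.1 Two notions of Hölder stability

Fix $p\ge1$. Let $f(x;\theta)$ be a vector-valued function on a pseudo-metric space $(X,d_X)$, with a random parameter $\theta$.

**Definition 2.1.** Following Davidson and Dym, $f$ is $\alpha$ *lower-Hölder in expectation* if for some $c>0$,
$$\mathbb E_\theta|f(x;\theta)-f(x';\theta)|^p\ge c\,d_X(x,x')^{\alpha p}\qquad\text{for all }x,x'.$$
The infimum of such $\alpha$ is the *optimal exponent*. We call $f$ *almost surely* $\alpha$ lower-Hölder if for almost every $\theta$ there is $c(\theta)>0$ with
$$|f(x;\theta)-f(x';\theta)|\ge c(\theta)\,d_X(x,x')^\alpha\qquad\text{for all }x,x'.$$

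### 2.2 From a single pair to all pairs

The following lemma is a stable counterpart of the finite witness theorem of Amir et al. *Definable* means definable, with real constants, in the o-minimal structure $\mathbb R_{\rm an}$ (van den Dries, 1986). This covers sets described by first-order formulas involving polynomials and analytic functions restricted to compact intervals.

**Lemma 2.2.** *Let $Z\subseteq\mathbb R^D$ and $\mathcal B\subseteq Z\times\mathbb R^{D'}\times(0,1)$ be definable, and put $\mathcal B(y,\delta)=\{w:(y,w,\delta)\in\mathcal B\}$. Let $w_1,\dots,w_W$ be i.i.d. random vectors with*
$$\sup_{y\in Z}\mathbb P\big(w_1\in\mathcal B(y,\delta)\big)\to0\qquad(\delta\to0).$$
*If $W>D$, then almost surely there is $\delta\in(0,1)$ such that no set $\mathcal B(y,\delta)$, $y\in Z$, contains all of $w_1,\dots,w_W$.*

## 3 Multiset Hölder stability

**Standing assumptions.** The feature domain $\Omega\subset\mathbb R^d$ is compact, $z\notin\Omega$ is a padding vector, and $B>0$. For the lower bounds on exponents, $\Omega$ contains a segment $\{x_*+\tau e:|\tau|\le\tau_0\}$ with $|e|=1$ and $\tau_0>0$.

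The activation $\sigma$ is *admissible*. By this we mean that it is real analytic on $\mathbb R$ and that the functions $\sigma^{(j)}(\cdot+\tau)$, for $j\ge0$ and $\tau\in\mathbb R$, are linearly independent. All the activations named in the abstract qualify (Lemma A.1).

Let $\mathcal S_{\le n}(\Omega)$ be the space of multisets with at most $n$ elements of $\Omega$. It carries the augmented Wasserstein distance $W_1^z$, the cost of an optimal matching after padding with $z$. We study $W$ independent copies of
$$m_\sigma(X;a,b)=\sum_{x\in X}\sigma(a\cdot x-b),$$
where $a$ and $b$ are independent and uniform on $S^{d-1}$ and $[-B,B]$.

**Theorem 3.1.** *This embedding of $\mathcal S_{\le n}(\Omega)$ is $n$ lower-Hölder in expectation for every $W\ge1$. It is almost surely $n$ lower-Hölder for $W\ge2nd+1$. Neither property holds with any $\alpha<n$, at any width.*

**Proof idea.** Expand the output difference in divided differences of $\sigma$. After normalization, these expansions form a compact family of nonzero analytic functions of $b$, even when points collide. So for most biases, one neuron controls the first $n$ power sums of the projected points. Power sums control the points themselves with exponent $1/n$. The necessity of $\alpha\ge n$ is due to Davidson and Dym.

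**Remark 3.2.** With weights on the sphere, some hypothesis on $\sigma$ is needed. For $d=1$ and $\sigma=\exp$, the embedding sees only $\sum\exp(\pm x_i)$, which cannot determine three points. If the weights $a$ are instead uniform in a ball about the origin, all our theorems hold for *every* analytic non-polynomial $\sigma$ (Remark C.4).

## 4 MPNN Hölder stability

### 4.1 MPNNs and the Tree Mover's Distance

Let $\mathcal G_{\le n}(\Omega)$ consist of the graphs with at most $n$ nodes and features $x_v^0\in\Omega$. The SmoothMPNN of Davidson and Dym, with depth $K$ and width $W$, is given for $1\le k\le K$ and $1\le i\le W$ by
$$\begin{aligned}
&\text{AGGREGATE:}&c^k_{v,i}&=\sum_{u\in\mathcal N_v}\sigma(a_i^k\cdot x_u^{k-1}-b_i^k),\\
&\text{COMBINE:}&x^k_{v,i}&=h_i^k\cdot(x_v^{k-1},c_v^k),\\
&\text{READOUT:}&f_i(G)&=\sum_{v}\sigma(a_i^{K+1}\cdot x_v^K-b_i^{K+1}).
\end{aligned}$$
The parameters are independent. The vectors $a_i^k,h_i^k$ are uniform on unit spheres, and the biases are uniform on $[-B,B]$.

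Nodes are compared by the distance $TD_K$ between their depth-$K$ computation trees. Graphs are compared by the Tree Mover's Distance $TMD^{(K)}$ (Chuang & Jegelka, 2022). Both are recalled in Appendix A.

### 4.2 MPNN stability analysis

For $\Delta\ge2$, put $\beta_0=1$ and $\beta_j=\Delta(\Delta-1)^{j-1}$ for $j\ge1$.

**Theorem 4.1 (node embeddings).** *Let $K\ge1$, and consider all graphs of maximum degree at most $\Delta$, of any size. With respect to $TD_K$, the node embedding $x_v^K$ is*

1. *$\beta_K$ lower-Hölder in expectation for every $W\ge1$;*
2. *almost surely $\beta_K$ lower-Hölder for $W\ge2d(\beta_0+\dots+\beta_K)+1$.*

*Neither property holds with any $\alpha<\beta_K$, at any width.*

**Proof idea.** We match two computation trees from the root down. Matching the neighbors of the roots costs a factor $\Delta$ in the exponent. Each later step costs only $\Delta-1$, because one neighbor is already matched. For sharpness, we use an automorphism of the regular tree that permutes its $\beta_K$ leaves in a single cycle.

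**Theorem 4.2 (graph embeddings).** *Consider $f$ on $(\mathcal G_{\le n}(\Omega),TMD^{(K)})$, where $K\ge0$, and let*
$$\Lambda=\Big(1+\frac{4n}{K+1}\Big)^{K+1}.$$

1. *The embedding $f$ is $\Lambda$ lower-Hölder in expectation for every $W\ge1$, and almost surely for $W\ge2nd+1$. On graphs of maximum degree at most $\Delta$, both statements also hold with exponent $n\beta_K$.*
2. *Suppose that $f$, of any width, is $\alpha$ lower-Hölder in expectation or for even one parameter value. Then $\alpha\ge n$. Moreover, $\alpha\ge q^{s+1}$ for all integers $q\ge2$ and $0\le s\le K$ with $n\ge C_0(s+1)q^4\log^2q$, where $C_0$ is an absolute constant.*

Part 2 needs only $\sigma\in C^\infty$. Its case $q=2$ recovers the bound $2^{K+1}$ with $O(K)$ nodes.

**Corollary 4.3.** *There is an absolute constant $c>0$ such that, for all $n\ge2$, $K\ge0$, $W\ge1$ and $p\ge1$, the optimal exponent $\alpha^*$ of $f$ satisfies*
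$$\Big(1+\frac n{K+1}\Big)^{c(K+1)}\le\alpha^*\le\Big(1+\frac{4n}{K+1}\Big)^{K+1}\le\exp(4n).$$

**Proof idea.** For the upper bound, we cluster the features of each layer at an adaptively chosen scale. The loss at a layer is bounded in terms of the number of newly created clusters, and at most $2n$ clusters are ever created. For the lower bound, we stack regular bipartite graphs whose degrees form two sets with equal power sums. Each layer turns a difference of size $\eta$ into one of size $\eta^q$.

## 5 Related work

**Stability of invariant embeddings.** Amir et al. (2023) prove injectivity at width $2nd+1$ and show that differentiable sum embeddings are never bi-Lipschitz. Their theorem and the Łojasiewicz inequality yield some Hölder exponent on compact sets, but not its value. Sorting gives bi-Lipschitz embeddings of multisets (Balan et al., 2022) and graphs (Sverdlov et al., 2024). We borrow from Davidson and Dym's analysis of SortMPNN the idea of controlling all node pairs on one event of constant probability.

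**Moments and mixtures.** Lemma C.2 is Ostrowski's (1940) classical root perturbation argument. Hundrieser et al. (2025) use root stability to compare moments with Wasserstein distances for uniform atomic measures. Admissibility is a form of the strong identifiability of Chen (1995) and Heinrich & Kahn (2018). The in-expectation part of Theorem 3.1 is close to this literature. Testing moments against interpolating polynomials, as in Appendix D.3, follows an idea used by Wu & Yang (2020). To our knowledge, the almost sure guarantees and the results of Section 4 are new.

**Combinatorial tools.** Lemma 2.2 combines the o-minimal trace bound (Aschenbrenner et al., 2016) with the resampling argument used for $\epsilon$-nets (Haussler & Welzl, 1987). The equal-moment property of Chebyshev points is classical, as is the pigeonhole solution of the Prouhet–Tarry–Escott problem (Wright, 1935).

## 6 Summary and Limitations

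We determined the Hölder exponents of smooth sum-based models exactly for multisets and nodes, and up to a constant power for graphs. That constant remains open. As $n/(K+1)\to\infty$, we place $\log\alpha^*$ between $\frac14-o(1)$ and $1+o(1)$ times $(K+1)\log\frac n{K+1}$. The multiplicative Hölder constants come from compactness and are not explicit. Our upper bounds do not cover smooth activations that are not analytic.

## A Definitions and notation

The computation tree $T_v^k$ is the tree of walks of length at most $k$ from $v$. Each walk is labeled by the feature of its endpoint.

The distance between two labeled rooted trees is defined recursively. It is the distance between the root labels, plus the minimum cost of a matching between the subtrees at their children. The two lists of subtrees are padded to a common length with one-node trees labeled $z$. We write $TD_k(u,v)$ for the distance between $T_u^k$ and $T_v^k$. The distance $TMD^{(K)}(G,G')$ is the minimum cost of a padded matching between the depth-$K$ trees of the two graphs.

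We use three immediate properties.

- **(T1)** Both distances are bounded on $\mathcal G_{\le n}(\Omega)$.
- **(T2)** Every bijection $\pi:\mathcal N_u\to\mathcal N_v$ gives $TD_k(u,v)\le|x_u^0-x_v^0|+\sum_wTD_{k-1}(w,\pi w)$. Every bijection $\pi:V(G)\to V(G')$ gives $TMD^{(K)}(G,G')\le\sum_wTD_K(w,\pi w)$.
- **(T3)** Each distance is a sum of terms $|x-x'|$, where $x,x'$ are input features or $z$. It vanishes only if the labeled trees, or the multisets of labeled trees, are isomorphic.

Constants $C$ may change from line to line. They may depend on $n,d,K,W,\Delta,\Omega,z,B,\sigma$ and on the number $\delta$ introduced below, but not otherwise on inputs or parameters. By compactness, all hidden features are uniformly bounded, even when the inputs range over a closed ball $\widehat\Omega\supseteq\Omega$.

**Lemma A.1.** *An analytic $\sigma$ is admissible if one of its derivatives $g$ is integrable and not identically zero.*

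*Proof.* Suppose $\sum_{j,l}c_{jl}\sigma^{(j)}(\cdot+\tau_l)=0$ with distinct $\tau_l$. Differentiating gives the same relation for $g$. Its Fourier transform, in the sense of tempered distributions, is
$$\hat g(\zeta)\sum_{j,l}c_{jl}(i\zeta)^j\exp(i\tau_l\zeta)=0.$$
The function $\hat g$ is continuous and not identically zero. So the exponential polynomial vanishes on an interval, and every $c_{jl}$ is zero. ∎

Take $g=\sigma'$ for sigmoid and tanh, and $g=\sigma''$ for softplus, SiLU and GELU.

## B Proof of Lemma 2.2

We use Theorem 1.1 of Aschenbrenner et al. (2016) in the following form. *If $S\subseteq\mathbb R^D\times\mathbb R^m$ is definable in an o-minimal structure, then there is $C$ such that, for any $v_1,\dots,v_N\in\mathbb R^m$, there are at most $CN^D$ distinct sets $\{i:(y,v_i)\in S\}$ with $y\in\mathbb R^D$.*

Let $\eta(\delta)$ be the supremum in the lemma. Let $E_\delta$ be the event that some $\mathcal B(y,\delta)$ contains $w_1,\dots,w_W$. Extend the sample to $N\ge W$ independent points. For $I\subseteq\{1,\dots,N\}$ of size $W$, let $F_I$ be the event that
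$$\{i:w_i\in\mathcal B(y,\delta)\}=I\quad\text{for some }y\in Z.$$
These events, and $\bigcap_\delta E_\delta$, are definable and hence Borel.

The trace bound, applied to the points $(w_i,\delta)$, shows that at most $CN^D$ of the events $F_I$ occur together, with $C$ independent of $\delta$. By symmetry,
$$\mathbb P(F_{\{1,\dots,W\}})\le CN^D\Big/\binom NW.$$

Fix $(w_1,\dots,w_W)\in E_\delta$ and a witness $y$. The remaining points all avoid $\mathcal B(y,\delta)$ with probability at least $(1-\eta(\delta))^N$. Fubini's theorem therefore gives
$$(1-\eta(\delta))^N\,\mathbb P(E_\delta)\le CN^D\Big/\binom NW.$$
Let $\delta\to0$, and then $N\to\infty$. Since $W>D$, we obtain $\mathbb P(\bigcap_\delta E_\delta)=0$. ∎

## C Multiset embedding proofs

### C.1 A random neuron controls the power sums

**Lemma C.1.** *Given $m$, $R$ and $\eta>0$, there is $\delta>0$ such that for all $t\in[-R,R]^m$ and $\xi\in\mathbb R^m$,*
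$$\mathbb P_b\Big(\Big|\sum_i\xi_i\sigma(t_i-b)\Big|\ge\delta\max_{0\le r<m}\Big|\sum_i\xi_it_i^r\Big|\Big)\ge1-\eta.$$

*Proof.* Newton's interpolation formula, with repeated nodes allowed, gives for every smooth $\phi$
$$\sum_i\xi_i\phi(t_i)=\mathcal L_{t,\lambda}\phi:=\sum_{j=1}^m\lambda_j\,\phi[t_1,\dots,t_j],\qquad\lambda_j=\sum_i\xi_i\prod_{l<j}(t_i-t_l).$$
Divided differences are continuous in their nodes, by the Hermite–Genocchi formula. In particular, the maximum in the statement is at most $C|\lambda|$. The case $\lambda=0$ is trivial. By homogeneity, it suffices to show that the functions $g_{t,\lambda}(b)=\mathcal L_{t,\lambda}\,\sigma(\cdot-b)$ satisfy
$$\sup_{t,\ |\lambda|=1}\mathbb P_b(|g_{t,\lambda}(b)|<\delta)\to0\qquad(\delta\to0).\tag{1}$$

The functional $\mathcal L_{t,\lambda}$ is a finite combination of point evaluations of derivatives. It is nonzero when $\lambda\ne0$: if $j$ is the first index with $\lambda_j\ne0$, it sends the monomial of degree $j-1$ to $\lambda_j$. By admissibility, $g_{t,\lambda}$ is a nonzero analytic function, so its zero set is null.

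Suppose (1) fails. Then there are $\eta'>0$ and a convergent sequence $(t_\nu,\lambda_\nu)\to(t,\lambda)$, with $|\lambda_\nu|=1$, such that $\mathbb P(|g_{t_\nu,\lambda_\nu}|<1/\nu)\ge\eta'$. The functions converge uniformly on $[-B,B]$. Hence $\mathbb P(|g_{t,\lambda}|\le\tau)\ge\eta'$ for every $\tau>0$, a contradiction. ∎

Let $y_1,\dots,y_m$ be vectors, with $m\le2n$. A unit vector $a$ is *$\delta$-faithful* to this list if
$$|a\cdot(y_i-y_j)|\ge\delta|y_i-y_j|\qquad\text{for all }i,j.\tag{F1}$$
A neuron $(a,b)$ is *$\delta$-faithful* if (F1) holds and, for all $\xi\in\{-1,0,1\}^m$ and $0\le r<2n$,
$$\Big|\sum_i\xi_i\sigma(a\cdot y_i-b)\Big|\ge\delta\Big|\sum_i\xi_i(a\cdot y_i)^r\Big|.\tag{F2}$$

By rotation invariance, (F1) fails with probability at most $m^2\,\mathbb P(|a_1|<\delta)$, where $a_1$ is the first coordinate of $a$. For (F2), condition on $a$, apply Lemma C.1 with $2n$ points (adding zero weights if necessary), and take a union bound over $\xi$. We conclude:

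**(F)** *The probability that a random unit vector, or a random neuron, fails to be $\delta$-faithful tends to $0$ with $\delta$, uniformly over lists in a bounded set.*

### C.2 Power sums control the points

**Lemma C.2.** *Let $s,s'\in[-R,R]^m$ with $m\le m_0$. If their first $m$ power sums differ by at most $\eta$, then some permutation $\pi$ satisfies $|s_i-s'_{\pi i}|\le C(R,m_0)\eta^{1/m_0}$ for all $i$.*

*Proof.* We may assume $m\ge1$ and $\eta\le1$. Let $P,Q$ be the monic polynomials with roots $s,s'$. By Newton's identities, their coefficients differ by at most $C\eta$.

The complex roots $\zeta$ of $P+\tau(Q-P)$, $0\le\tau\le1$, are uniformly bounded, so they satisfy $|P(\zeta)|\le C\eta$. They therefore lie in the union of the closed discs of radius $(C\eta)^{1/m}$ about the $s_i$. By continuity in $\tau$, each component of this union contains equally many roots of $P$ and $Q$. Each component has diameter at most $2m(C\eta)^{1/m}$, so we match the roots within components. ∎

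### C.3 Cyclic symmetry forces cancellation

For $\varphi\in\mathbb R$, define $y(\varphi)\in\mathbb R^N$ by $y(\varphi)_r=\cos(\varphi+2\pi r/N)$, $r\in\mathbb Z_N$. The value $1$ is a coordinate of $y(0)$ but not of $y(\pi/N)$.

**Lemma C.3.** *Let $H(y;\theta)$ be invariant under cyclic shifts of $y\in\mathbb R^N$. Suppose it is smooth in $y$, with derivatives bounded near $0$ uniformly in $\theta$. Then, uniformly in $\theta$,*
$$H(\epsilon y(0);\theta)-H(\epsilon y(\pi/N);\theta)=O(\epsilon^N).$$

*Proof.* The Taylor polynomial of $H$ of degree $N-1$ at $0$ is also shift invariant. Its value at $\epsilon y(\varphi)$ is a trigonometric polynomial in $\varphi$ of degree less than $N$, with period $2\pi/N$. Such a polynomial is constant, so only the Taylor remainders contribute. ∎

### C.4 Proof of Theorem 3.1

Suppose some neuron is $\delta$-faithful to the combined list of elements of $X$ and $X'$. Let $\eta$ be the distance between the outputs. If $\eta<\delta$, then (F2) with $r=0$ gives $|X|=|X'|$. Then (F2), Lemma C.2 and (F1) give
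$$W_1^z(X,X')\le C\eta^{1/n}.$$
If $\eta\ge\delta$, the same inequality holds by boundedness.

By (F), one choice of $\delta$ makes the first neuron faithful with probability at least $1/2$, for each fixed pair. This proves the claim in expectation.

For the almost sure claim, fix the two cardinalities. Apply Lemma 2.2 with $Z=\widehat\Omega^{|X|+|X'|}$, so that $D\le2nd$, and let $\mathcal B(y,\delta)$ be the set of neurons that are not $\delta$-faithful to $y$. Then take the smallest $\delta$ over the finitely many pairs of cardinalities.

For sharpness, take $N=n$ and the multisets with elements $x_*+\epsilon y(\varphi)_re$, for $\varphi=0$ and $\varphi=\pi/n$. Their distance is a positive multiple of $\epsilon$. By Lemma C.3, their outputs differ by $O(\epsilon^n)$, uniformly in the parameters. ∎

**Remark C.4.** To justify Remark 3.2, write a weight drawn from a ball as $\kappa a$, where $a$ is uniform on the sphere and $\kappa$ is independent and has a density. Replace $\sigma(a\cdot y_i-b)$ by $\sigma(\kappa a\cdot y_i-b)$ in (F2). In Lemma C.1, use $g(\kappa,b)=\mathcal L_{t,\lambda}\,\sigma(\kappa\,\cdot-b)$. Then
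$$\partial_\kappa^rg(0,b)=\sigma^{(r)}(-b)\,\mathcal L_{t,\lambda}(\tau\mapsto\tau^r).$$
If $\sigma$ is not a polynomial, this is nonzero for some $r$ and $b$. So the analytic function $g$ has a null zero set. This was the only use of admissibility, and all the other arguments are unchanged.

## D MPNN Hölder proofs

### D.1 Good parameters

For $G,G'\in\mathcal G_{\le n}(\Omega)$, put $U=V(G)\sqcup V(G')$. Call $\theta$ *$\delta$-good for $(G,G')$* if both of the following hold.

- For each $1\le k\le K+1$, some neuron $(a_i^k,b_i^k)$ is $\delta$-faithful to $(x_v^{k-1})_{v\in U}$.
- For each $1\le k\le K$, some $h_i^k$ is $\delta$-faithful to $((x_v^{k-1},c_v^k))_{v\in U}$.

**Lemma D.1.** *For every $W\ge1$ there is $\delta>0$ such that, for each pair, $\theta$ is $\delta$-good with probability at least $1/2$. If $W\ge2nd+1$, then for almost every $\theta$ there is $\delta>0$ such that $\theta$ is $\delta$-good for all pairs.*

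*Proof.* Reveal the $2K+1$ groups of parameters in the order in which they are used. Conditioned on the earlier groups, the relevant list is fixed and uniformly bounded. The first claim follows from (F) and a union bound.

For the second claim, also fix the two underlying graphs. The relevant list is then a definable function of the inputs $y\in\widehat\Omega^{U}$, because $\sigma$ is evaluated only on a compact interval. The inputs have at most $2nd$ coordinates. By (F) and Lemma 2.2, almost surely there is $\delta$ such that, for every $y$, one of the $W$ members of the current group is $\delta$-faithful. Integrate over the earlier groups. Finally, take the smallest $\delta$ over the finitely many groups and underlying graphs. ∎

From now on $\theta$ is $\delta$-good for the pair under discussion. For $0\le k\le K$, choose a faithful neuron $(a,b)$ of layer $k+1$ and put
$$t_v^k=a\cdot x_v^k,\qquad\mu_r^k(S)=\sum_{w\in S}(t_w^k)^r.$$
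By (F1) and (F2), for all $u,v\in U$ and $0\le r<2n$,
$$\delta|x_u^k-x_v^k|\le|t_u^k-t_v^k|\le|x_u^k-x_v^k|\qquad(0\le k\le K),\tag{G1}$$
$$\delta|x_u^{k-1}-x_v^{k-1}|\le|x_u^k-x_v^k|\qquad(1\le k\le K),\tag{G2}$$
$$\delta^2|\mu_r^{k-1}(\mathcal N_u)-\mu_r^{k-1}(\mathcal N_v)|\le|x_u^k-x_v^k|\qquad(1\le k\le K),\tag{G3}$$
$$\delta|\mu_r^K(V(G))-\mu_r^K(V(G'))|\le|f(G)-f(G')|.\tag{G4}$$

### D.2 Graphs of bounded degree

**Proposition D.2.** *If $G,G'$ have maximum degree at most $\Delta$, then for all $u,v\in U$,*
$$TD_K(u,v)\le C|x_u^K-x_v^K|^{1/\beta_K},\qquad TMD^{(K)}(G,G')\le C|f(G)-f(G')|^{1/(n\beta_K)}.$$

*Proof.* Put $\eta=|x_u^K-x_v^K|$. By (T1), we may assume that $\eta$ is below a small constant, and in particular that $\eta\le1$.

We construct, level by level, an isomorphism between the trees of *non-backtracking* walks of length at most $K$ from $u$ and from $v$. We maintain that the endpoints $w,w'$ of matched walks of length $j$ satisfy
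$$|x_w^{K-j}-x_{w'}^{K-j}|\le C\eta^{1/\beta_j}.\tag{2}$$
This holds for $j=0$.

Let $j<K$ and $k=K-j$. By (G3), the power sums of $t^{k-1}$ over $\mathcal N_w$ and $\mathcal N_{w'}$ differ by at most $C\eta^{1/\beta_j}$. Since $\eta$ is small, the case $r=0$ shows that the two degrees are equal.

If $j\ge1$, the previous nodes of the two walks satisfy (2) at level $j-1$. By (G2) and (G1), their values of $t^{k-1}$ differ by at most $C\eta^{1/\beta_{j-1}}\le C\eta^{1/\beta_j}$. We may therefore delete these two nodes from the neighborhoods and keep the estimate on the power sums.

At most $\beta_{j+1}/\beta_j$ neighbors remain on each side. Lemma C.2 and (G1) match them so that (2) holds at level $j+1$. This completes the construction.

By (2) and (G2), matched walks have input features within $C\eta^{1/\beta_K}$ of each other. Every walk of length at most $K$ lifts uniquely to a walk from the root of the non-backtracking tree. So our isomorphism induces an isomorphism of the computation trees, with the same bound on labels. Now (T2) gives the first inequality.

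For the second, we may assume that $\eta'=|f(G)-f(G')|$ is small. By (G4), the graphs have equally many nodes. Lemma C.2 and (G1) give a bijection $\pi$ with $|x_w^K-x_{\pi w}^K|\le C(\eta')^{1/n}$ for all $w\in V(G)$. Apply the first inequality and (T2). ∎

**Proof of Theorem 4.1.** Both $x_v^K$ and $T_v^K$ depend only on the subgraph induced on the ball of radius $K$ about $v$. This ball has at most $n=\beta_0+\dots+\beta_K$ nodes. Lemma D.1 and Proposition D.2 give the two positive claims.

For sharpness, form the tree whose level $j$ is $\mathbb Z_{\beta_j}$, for $0\le j\le K$. The parent of $r\bmod\beta_{j+1}$ is $r\bmod\beta_j$. This tree has maximum degree $\Delta$. Adding $1$ on every level is an automorphism that fixes the root and cyclically shifts the $N=\beta_K$ leaves.

Give leaf $r$ the feature $x_*+\epsilon y(\varphi)_re$, and give all other nodes the feature $x_*$. By Lemma C.3, the root embeddings for $\varphi=0$ and $\varphi=\pi/N$ differ by $O(\epsilon^N)$, uniformly in $\theta$. Only the first computation tree contains the label $x_*+\epsilon e$. For small $\epsilon$, every nonzero distance among the features and $z$ is at least $c\epsilon$. So (T3) gives $TD_K\ge c\epsilon$, which rules out every $\alpha<N$. ∎

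### D.3 Arbitrary graphs

**Proposition D.3.** *For each $\delta>0$ there is $c>0$ such that*
$$|f(G)-f(G')|\ge c\,TMD^{(K)}(G,G')^\Lambda$$
*whenever $\theta$ is $\delta$-good for $(G,G')$.*

*Proof.* Suppose not. Then there is a sequence of $\delta$-good triples $(G,G',\theta)$ with $\epsilon:=TMD^{(K)}(G,G')>0$ and
$$|f(G)-f(G')|/\epsilon^\Lambda\to0.\tag{3}$$
We suppress the sequence index. By (T1), the output difference tends to zero. Proposition D.2, with $\Delta=\max(2,n)$, then gives $\epsilon\to0$.

Pass to a subsequence on which the underlying graphs are fixed and all the limits
$$\omega_k(u,v)=\lim\frac{\log|x_u^k-x_v^k|}{\log\epsilon}\in[0,\infty]$$
exist, where a zero difference gives the ratio $+\infty$. By (G1), replacing $x^k$ with $t^k$ gives the same limits. By (G2), $\omega_k\le\omega_{k-1}$.

Write $y\prec\epsilon^L$ if $|y|=O(\epsilon^{L+\gamma})$ for some $\gamma>0$. Then $\omega_k(u,v)>L$ exactly when $x_u^k-x_v^k\prec\epsilon^L$. This is an equivalence relation on $U$. Denote its partition by $\mathcal P_k(L)$. Increasing $k$ or $L$ refines this partition.

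**Step 1: choosing the scales.** Set
$$L_{-1}=N_{-1}=0,\qquad L_0=1,\qquad\mathcal P_0=\mathcal P_0(1),\qquad N_0=|\mathcal P_0|.$$
For $k\ge1$, define recursively
$$\ell_k(N)=\sum_{i=0}^{k-1}(L_i-L_{i-1})(N-N_{i-1}).$$
For $k\le K$, let $N_k$ be the least integer $N\ge N_{k-1}$ with $|\mathcal P_k(\ell_k(N))|\le N$. It exists and is at most $|U|$. Put $L_k=\ell_k(N_k)$ and $\mathcal P_k=\mathcal P_k(L_k)$. Finally, let $\mathcal P_{K+1}$ be the partition into singletons, and put $N_{K+1}=|U|$ and $L_{K+1}=\ell_{K+1}(N_{K+1})$.

We have $L_1=N_1\ge L_0$. For $1\le k\le K$,
$$L_{k+1}-L_k=L_{k-1}(N_{k+1}-N_k)+(L_k-L_{k-1})(N_{k+1}-N_{k-1}).\tag{4}$$
By induction, the sequence $L_k$ is nondecreasing. Hence each $\ell_k$ is increasing, and $\mathcal P_k$ refines $\mathcal P_{k-1}$.

Moreover, $|\mathcal P_k|=N_k$ for $1\le k\le K$. If $N_k=N_{k-1}$, this follows from refinement and induction. Otherwise, minimality gives
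$$N_k\ge|\mathcal P_k|\ge|\mathcal P_k(\ell_k(N_k-1))|>N_k-1.$$

Equation (4) implies $L_{k+1}\le(1+N_{k+1}-N_{k-1})L_k$. Also,
$$\sum_{k=0}^K(N_{k+1}-N_{k-1})\le N_{K+1}+N_K\le4n.$$
Since $L_1<1+N_1$, the AM–GM inequality yields
$$L_{K+1}<\prod_{k=0}^K(1+N_{k+1}-N_{k-1})\le\Lambda.\tag{5}$$

**Step 2: power sums determine class counts.** Let $1\le k\le K+1$, and let $S,T\subseteq U$ satisfy
$$\mu_r^{k-1}(S)-\mu_r^{k-1}(T)\prec\epsilon^{L_k}\qquad(0\le r<2n).$$
We claim that $|S\cap A|=|T\cap A|$ for every class $A\in\mathcal P_{k-1}$.

Write $t=t^{k-1}$. Choose a set $\mathcal R$ of representatives of the $N_k$ classes of $\mathcal P_k$. For $\rho\in\mathcal R$ with class $[\rho]$, put $\xi_\rho=|S\cap[\rho]|-|T\cap[\rho]|$. If $w\in[\rho]$, then $t_w-t_\rho\prec\epsilon^{L_k}$. This follows from $\omega_{k-1}\ge\omega_k$ when $k\le K$, and is trivial when $k=K+1$. Therefore
$$\sum_{\rho\in\mathcal R}\xi_\rho t_\rho^r\prec\epsilon^{L_k}\qquad(0\le r<2n).$$

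The polynomial $Q(\tau)=\prod_{\rho\in\mathcal R\setminus A}(\tau-t_\rho)$ has bounded coefficients and degree less than $2n$. Hence
$$\sum_{\rho\in\mathcal R\cap A}\xi_\rho Q(t_\rho)\prec\epsilon^{L_k}.\tag{6}$$

Fix $\rho_0\in\mathcal R\cap A$. For $\rho\in A$ and $\rho'\notin A$ we have $\omega_{k-1}(\rho_0,\rho)>L_{k-1}\ge\omega_{k-1}(\rho_0,\rho')$. Thus $Q(t_{\rho_0})$ is eventually nonzero, and comparing factors gives
$$Q(t_\rho)/Q(t_{\rho_0})\to1\qquad(\rho\in\mathcal R\cap A).\tag{7}$$

It remains to bound $|Q(t_{\rho_0})|$ from below. For $\rho\in\mathcal R\setminus A$, let $i(\rho)\le k-1$ be the first index $i$ at which $\mathcal P_i$ separates $\rho$ from $\rho_0$. Then
$$\omega_{k-1}(\rho_0,\rho)\le\omega_{i(\rho)}(\rho_0,\rho)\le L_{i(\rho)}.$$

At most $N_k-N_{i-1}$ of these representatives have $i(\rho)\ge i$. For $i=0$ this is clear. For $i\ge1$, the count excludes $\rho_0$ and at least one representative in each of the other $N_{i-1}-1$ classes of $\mathcal P_{i-1}$. Consequently,
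$$\sum_{\rho\in\mathcal R\setminus A}\omega_{k-1}(\rho_0,\rho)\le\sum_{i=0}^{k-1}(L_i-L_{i-1})(N_k-N_{i-1})=L_k.$$
So $|Q(t_{\rho_0})|\ge\epsilon^{L_k+o(1)}$.

Divide (6) by $Q(t_{\rho_0})$ and use (7). In the limit we obtain $\sum_{\rho\in\mathcal R\cap A}\xi_\rho=0$, which is the claim.

**Step 3: matching the trees.** We show by induction on $k\le K$ that $TD_k(u,v)\prec\epsilon$ whenever $u,v$ share a class of $\mathcal P_k$. For $k=0$ this is the definition of $\mathcal P_0$.

For $k\ge1$, refinement gives $x_u^0-x_v^0\prec\epsilon$. By (G3) and Step 2, some bijection $\mathcal N_u\to\mathcal N_v$ preserves the classes of $\mathcal P_{k-1}$. The induction hypothesis and (T2) complete the step.

Finally, (3), (5) and (G4) allow us to apply Step 2 with $k=K+1$, $S=V(G)$ and $T=V(G')$. So some bijection $V(G)\to V(G')$ preserves the classes of $\mathcal P_K$. By (T2), $\epsilon=TMD^{(K)}(G,G')\prec\epsilon$, which is impossible. ∎

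Part 1 of Theorem 4.2 follows from Lemma D.1 and Propositions D.2 and D.3.

### D.4 Adversarial graphs

We now prove part 2 of Theorem 4.2. The bound $\alpha\ge n$ follows from Lemma C.3 and (T3), applied to edgeless graphs with the features used in Appendix C.4. For the other bound, fix $q\ge2$ and $0\le s\le K$.

**Two sets with equal power sums.** For $S\subseteq\{1,\dots,m\}$, the vector $(\sum_{j\in S}j^r)_{r=0}^q$ takes at most $(m+1)^{(q+1)(q+2)/2}$ values. For some $m=O(q^2\log q)$ this is less than $2^m$, so two distinct subsets have the same vector. Removing their intersection leaves disjoint sets $S^+,S^-$. They have equal cardinality, so both are nonempty.

Put $M=2m+1$, $J^\pm=S^\pm\cup(M-S^\pm)$ and $J=J^+\cup J^-$. The sets $J^\pm$ are disjoint, each is invariant under $j\mapsto M-j$, and
$$\sum_{j\in J^+}j^r=\sum_{j\in J^-}j^r\qquad(0\le r\le q).\tag{8}$$

**The graphs.** The graph $G^\pm$ has levels $0,\dots,s$. Level $\ell$ consists of *cells* $(\ell,j)$, where $j\in J$ for $\ell<s$ and $j\in J^\pm$ for $\ell=s$. Each cell has $M$ nodes. Join cells $(\ell,i)$ and $(\ell+1,j)$ by a regular bipartite graph, for instance a circulant one, of degree
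$$w(i,j)=\begin{cases}j,&i\in J^+,\\ M-j,&i\in J^-.\end{cases}$$
Nodes in cell $(0,j)$ have feature $x_*+j\epsilon e$, where $\epsilon>0$ is small. All other nodes have feature $x_*$. The number of nodes is at most
$$(s+1)\,2m(2m+1)\le C_0(s+1)q^4\log^2q.$$

**The input distance is at least of order $\epsilon$.** We claim that for $\ell\le s$, the tree $T_v^\ell$ determines whether $v$ has level at most $\ell$ and, if so, its cell. The rule is the same in both graphs.

For $\ell=0$, read the feature. For the induction step, let $\ell<s$. A node of level greater than $\ell$ has level $\ell+1$ exactly when it has a neighbor of level $\ell$. Its index $j$ is then its number of neighbors in the cell $(\ell,i)$, for any fixed $i\in J^+$.

Since $J^+\cap J^-=\emptyset$ and $K\ge s$, the two graphs have different multisets of depth-$K$ trees. By (T3), for small $\epsilon$,
$$TMD^{(K)}(G^+,G^-)\ge\epsilon.\tag{9}$$

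**The form of the hidden features.** All $O(\cdot)$ bounds below are uniform in $\theta$ as $\epsilon\to0$. In every round, the nodes of a cell share one feature $y_{\ell,j}$. Let $\psi$ be the vector of neurons of the next round. The aggregate at cell $(\ell,j)$ is
$$\sum_{i\in J}w(i,j)\psi(y_{\ell-1,i})+\sum_{j'}w(j,j')\psi(y_{\ell+1,j'}),\tag{10}$$
where $j'$ runs over the cells present in level $\ell+1$. The first sum is omitted for $\ell=0$, and the second for $\ell=s$.

We use the same initialization and recursion to define $y_{s,j}$ for the absent top cells. These auxiliary values do not affect any actual node.

Put $\epsilon_\ell=\epsilon^{q^\ell}$. Call a family $(y_j)_{j\in J}$ *$\ell$-regular* if
$$y_j=\sum_{r=0}^{q-1}\gamma_r(j\epsilon_\ell)^r+O(\epsilon_{\ell+1}),$$
where the $\gamma_r$ are bounded and independent of $j$. They may depend on $\epsilon$ and $\theta$. Sums, concatenations and bounded linear maps preserve regularity. So does $\psi$, by Taylor's theorem applied to $\tau\mapsto\psi(\sum_r\gamma_r\tau^r)$. By (8), an $\ell$-regular family satisfies, for any fixed affine function $\chi$,
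$$\sum_{j\in J^+}\chi(j)y_j-\sum_{j\in J^-}\chi(j)y_j=O(\epsilon_{\ell+1}).\tag{11}$$

We claim that $(y_{\ell,j})_{j\in J}$ is $\ell$-regular for every level $\ell$, in every round, in both graphs. This holds initially. Assume that it holds before some round.

The first sum in (10) equals
$$M\sum_{i\in J^-}\psi(y_{\ell-1,i})+j\Big(\sum_{i\in J^+}\psi(y_{\ell-1,i})-\sum_{i\in J^-}\psi(y_{\ell-1,i})\Big).$$
By (11), the bracket is $O(\epsilon_\ell)$, and it does not depend on $j$. So this sum is $\ell$-regular.

In the second sum, regularity gives $\psi(y_{\ell+1,j'})=\gamma+O(\epsilon_{\ell+1})$ with $\gamma$ independent of $j'$. The index set is invariant under $j'\mapsto M-j'$, so $\sum_{j'}w(j,j')$ does not depend on $j$. Hence the second sum is also $\ell$-regular. COMBINE is linear, and the claim follows.

**The outputs differ by $O(\epsilon_{s+1})$.** Write $y^\pm$ for the features in $G^\pm$. We show by induction over rounds that
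$$y^+_{\ell,j}-y^-_{\ell,j}=O(\epsilon_{s+1})\qquad(0\le\ell\le s,\ j\in J).$$
The initial values agree. The two updates are uniformly Lipschitz on bounded sets. They differ only in the second sum of (10) at level $s-1$, which runs over $J^+$ in one graph and over $J^-$ in the other. The weight $w(j,j')$ is affine in $j'$. So by (11), changing this index set changes the sum by $O(\epsilon_{s+1})$. This completes the induction.

The two readouts likewise differ only in the index set of the top level. Applying (11) with $\chi\equiv M$ gives
$$|f(G^+)-f(G^-)|=O\big(\epsilon^{q^{s+1}}\big)$$
uniformly in $\theta$. Together with (9), this forces $\alpha\ge q^{s+1}$. ∎

### D.5 Proof of Corollary 4.3

The upper bound is part 1 of Theorem 4.2. For the lower bound, put $x=n/(K+1)$. Choose an absolute constant $C_1$ with $C_0q^4\log^2q\le C_1q^5$ for all $q\ge2$.

There is an absolute constant $x_0$ such that, for $x\ge x_0$,
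$$q=\lfloor(x/C_1)^{1/5}\rfloor\ge\max\{2,(1+x)^{1/6}\}.$$
In this range, part 2 with $s=K$ gives $\alpha^*\ge(1+x)^{(K+1)/6}$. As $x\to\infty$, the condition in part 2 even permits $q=x^{1/4-o(1)}$, which gives the estimate in Section 6.

For $x<x_0$, put $C_2=\max(x_0,32C_1)$, so that $\lfloor n/C_2\rfloor\le K+1$. If this integer is positive, apply part 2 with $q=2$ and $s+1=\lfloor n/C_2\rfloor$. We also always have $\alpha^*\ge n\ge2$. Hence
$$\alpha^*\ge2^{\max(1,\lfloor n/C_2\rfloor)}\ge2^{n/(2C_2)}.$$
Since $(1+x)^{K+1}\le\exp(n)$, the corollary follows. ∎
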